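\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sspa}{\mathbb{S}}
\newcommand{\aspa}{\mathbb{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pibs}{\bar{\pi}^*}
\newcommand{\rmax}{r_{\max}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\rrel}{R_N^{\textup{rel}}}
\newcommand{\CID}{C_{\textup{ID}}}
\newcommand{\Cfin}{C_{\textup{finite}}}
\newcommand{\vS}{\widetilde{S}}
\newcommand{\vA}{\widetilde{A}}
\newcommand{\iA}{\widehat{A}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

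\title{A short coupling proof for fully heterogeneous weakly-coupled MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneity removes the symmetry on which most analyses of weakly-coupled Markov decision processes (WCMDPs) rely.
Zhang, Hong and Wang proved that the ID policy with reassignment nevertheless has an $O(1/\sqrt{N})$ average-reward optimality gap for $N$ distinct arms, provided their mixing times are bounded by some $\tau$.
Their proof builds a Lyapunov function from projections and focus sets.
We give a short, elementary proof of the same theorem, for the same policy and under the same assumption.
We couple each arm with an unconstrained stationary copy, derive two inequalities for the probability that the coupling fails, and solve them by induction.
The argument also reduces the dependence of the gap on the mixing time from $\tau^4$ to $\sqrt{\log\tau}$, which is the best possible for this policy.
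\end{abstract}

\tableofcontents

\section{Introduction}

Many resource allocation problems involve a large population whose members evolve separately but draw on common budgets.
A weakly-coupled Markov decision process (WCMDP) \citep{Haw03} models such a population as $N$ small MDPs, called \emph{arms}, whose total costs are capped at every time step.
The model is \emph{fully heterogeneous} if no two arms need to share their parameters.
The system then cannot be summarized by counting the arms in each state, which is how mean-field arguments usually begin.

Zhang, Hong and Wang \citep{ZHW25} obtained the first asymptotic optimality result for this model under the average-reward criterion.
Their \emph{ID policy with reassignment} ranks the arms once, and at each step grants the arms their preferred actions in that order until a budget runs out.
They showed that it loses only $O(1/\sqrt N)$ in reward per arm.

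\paragraph{Our contribution.}
We give a simpler proof of this result, \citep[Theorem~1]{ZHW25}, and of its finite-time version, \citep[Proposition~1]{ZHW25}.
Both the original proof and ours start from a linear programming (LP) bound and a counting property of the reassignment, which we reprove.
The original proof continues with nine further lemmas, concerning three nested Lyapunov functions and a state-dependent focus set.
We replace these with one coupling and two short lemmas.
Apart from Markov's inequality and the union bound, the only tools are Hoeffding's inequality and the maximal coupling of two distributions.

The simpler proof also gives a better bound.
The constant in \citep{ZHW25} grows as $\tau^4$ in the mixing time $\tau$, while ours grows as $\sqrt{\log\tau}$.
A two-state example shows that this rate is sharp for the ID policy.

\paragraph{Technical novelty.}
The difficulty is a feedback loop.
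An arm that is denied its preferred action leaves its stationary regime, so it may later demand too much budget and cause further denials.
The analysis in \citep{ZHW25} controls this loop through a function of the whole system state.
We instead fix one arm and bound the probability that it is denied at least once in $\tau$ consecutive steps.
Until its first denial in that window, this arm and all arms ahead of it evolve \emph{as if there were no constraints}.
They can therefore be compared directly with independent stationary arms.
The comparison is made arm by arm, so heterogeneity causes no extra work.

\paragraph{Related work.}
Asymptotic optimality under the average-reward criterion was first studied for restless bandits, the case of two actions and one budget \citep{Whi88,WW90,Ver16}.
The ID policy is due to Hong, Xie, Chen and Wang \citep{HXCW24}, as is the insight that a fixed order lets the early arms mix without interruption.
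They analyze homogeneous restless bandits by the focus-set method, which \citep{ZHW25} extends to heterogeneous WCMDPs.
The later work \citep{WZWX26} on learning reuses the Lyapunov function of \citep{ZHW25}, and we know of no earlier proof of the theorem that avoids it.
Other policies, under other hypotheses, are studied in \citep{GA24,HZXCW26} for homogeneous WCMDPs and in \citep{NG25} for heterogeneous arms.

The closest work in technique is \citep{HXCW23}.
From it we take the idea of running independent stationary \emph{virtual} arms, and of bounding the loss by the number of real arms that disagree with them.
There, the policy simulates the virtual arms and copies their actions, which removes the feedback loop but requires a synchronization assumption.
The ID policy acts on the real states, so our virtual arms exist only in the proof and the loop has to be analyzed.
Repeating a maximal coupling once per mixing time is a classical device; see \citep[Chapters~4 and~5]{LP17} for background.

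\paragraph{General notation.}
We write $[n]=\{1,\dots,n\}$ and $[n_1:n_2]=\{n_1,\dots,n_2\}$.
Sums over $s$ and $a$ range over all states and all actions, and empty sums are zero.

\section{Problem setup}

We use the model of \citep{ZHW25}.
The $N$ arms have a common finite state space $\sspa$ and a common finite action space $\aspa$.
Arm $i$ has its own transition kernel $\PP_i(s'\mid s,a)$, reward $r_i(s,a)\in[-\rmax,\rmax]$, and costs $c_{k,i}(s,a)\in[0,\cmax]$ for $k\in[K]$.
A distinguished action $0$ is free, meaning that $c_{k,i}(s,0)=0$ for all $k,i,s$.
Given the current states and actions, the arms move independently.

\paragraph{Policy and system state.}
Write $S_{i,t}$ and $A_{i,t}$ for the state and action of arm $i$ at time $t\ge0$, and $\bm S_0$ for the vector of initial states.
A policy may be randomized and history-dependent.
It is \emph{feasible} if
\[
    \sum_{i\in[N]}c_{k,i}(S_{i,t},A_{i,t})\le\alpha_kN\qquad\text{for all }k\in[K]\text{ and }t\ge0.
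\]
The parameters $K$, $\rmax$, $\cmax$ and $\alpha_k>0$ do not depend on $N$.
We set $\amin=\min_k\alpha_k$.

\paragraph{Maximizing average reward.}
The expected reward per arm at time $t$ under a policy $\pi$ is
\[
    R_t(\pi,\bm S_0)=\frac1N\sum_{i\in[N]}\EE\,[r_i(S_{i,t},A_{i,t})].
\]
Let $R(\pi,\bm S_0)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}R_t(\pi,\bm S_0)$ whenever the limit exists.
It exists for every stationary Markov policy, since the system is then a finite Markov chain.
The optimal reward $R^*(N,\bm S_0)$ is the supremum of the corresponding $\liminf$ over feasible policies.
The \emph{optimality gap} of $\pi$ is $R^*(N,\bm S_0)-R(\pi,\bm S_0)$.

\paragraph{LP relaxation.}
Imposing the budgets only on average gives the linear program
\begin{subequations}\label{eq:lp}
\begin{align}
    \rrel=\max_{y_1,\dots,y_N}\quad&\frac1N\sum_{i\in[N]}\sum_{s,a}y_i(s,a)\,r_i(s,a)\\
    \text{subject to}\quad&\sum_{i\in[N]}\sum_{s,a}y_i(s,a)\,c_{k,i}(s,a)\le\alpha_kN,&&k\in[K],\label{eq:lp-budget}\\
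    &\sum_{s,a}y_i(s,a)\,\PP_i(s'\mid s,a)=\sum_ay_i(s',a),&&s'\in\sspa,\ i\in[N],\label{eq:lp-balance}
\end{align}
\end{subequations}
where each $y_i$ is a probability distribution on $\sspa\times\aspa$.
The following standard fact is proved in Appendix~\ref{app:lp}.

\begin{lemma}\label{lem:lp}
For every $N$ and $\bm S_0$, we have $R^*(N,\bm S_0)\le\rrel$.
\end{lemma}

\section{ID policy with reassignment}\label{sec:policy}

This section describes the policy given by Algorithms~1 and~2 of \citep{ZHW25}.

\paragraph{Optimal single-armed policies.}
Fix any optimal solution $(y_i^*)_{i\in[N]}$ of \eqref{eq:lp}, and put
\[
    \mu_i^*(s)=\sum_ay_i^*(s,a),\qquad C_{k,i}^*=\sum_{s,a}y_i^*(s,a)\,c_{k,i}(s,a).
\]
The \emph{optimal single-armed policy} of arm $i$ is $\pibs_i(a\mid s)=y_i^*(s,a)/\mu_i^*(s)$ if $\mu_i^*(s)>0$, and is uniform on $\aspa$ otherwise.
It induces the transition matrix $P_i(s,s')=\sum_a\pibs_i(a\mid s)\PP_i(s'\mid s,a)$, and \eqref{eq:lp-balance} says that $\mu_i^*P_i=\mu_i^*$.
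So if arm $i$ starts from $\mu_i^*$ and follows $\pibs_i$, its state-action pair has law $y_i^*$ at all times.

\paragraph{ID reassignment.}
Call a cost type $k$ \emph{active} if $\sum_{i\in[N]}C_{k,i}^*\ge\alpha_kN/2$.
If no type is active, the arms keep their IDs.
Otherwise, let
\[
    \delta=\frac{\amin}{4},\qquad
    d=\left\lceil\frac{K(\cmax-\delta)}{\amin/2-\delta}\right\rceil=\left\lceil\frac{K(\cmax-\delta)}{\delta}\right\rceil,
\]
and call the ID ranges $[\ell d+1:(\ell+1)d]$ with $0\le\ell<\lfloor N/d\rfloor$ \emph{groups}.
For each group in turn, and for each active $k$ in turn, check whether the values $C_{k,i}^*$ of the arms already placed in the group sum to at least $\delta$.
If they do not, give the first free ID of the group to any unplaced arm with $C_{k,i}^*\ge\delta$.
At the end, the unplaced arms receive the unused IDs at random.

From now on, arms are indexed by their new IDs.
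Our bounds hold for every outcome of the reassignment, so we treat it as fixed.

\paragraph{Running the ID policy.}
At time $t$, each arm $i$ independently draws an \emph{ideal action} $\iA_{i,t}\sim\pibs_i(\cdot\mid S_{i,t})$.
We say that arm $i$ is \emph{blocked} at time $t$ if
\begin{equation}\label{eq:blocked}
    \sum_{n\in[i]}c_{k,n}(S_{n,t},\iA_{n,t})>\alpha_kN\qquad\text{for some }k\in[K].
\end{equation}
Blocked arms take action $0$, and all other arms take their ideal actions.
Since costs are nonnegative, \emph{whenever an arm is blocked, so is every arm with a larger ID}.
The policy thus serves the longest prefix of arms that fits within the budgets.
It is feasible, stationary and Markov.

\section{Main results and technical overview}

The only assumption is that of \citep{ZHW25}.

\begin{assumption}\label{ass:mixing}
Each $P_i$ is an aperiodic unichain, and there is a constant $\tau$ such that, for every arm $i$,
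\[
    \max_{s\in\sspa}\,\min\left\{t\ge0\colon\norm{P_i^t(s,\cdot)-\mu_i^*}_1\le1/e\right\}\le\tau.
\]
\end{assumption}

By rounding up, we take $\tau$ to be a positive integer.
Our bounds are expressed through
\begin{equation}\label{eq:constants}
    \beta=\max\{1,\cmax/\amin\},\qquad\kappa=64K\beta^2,\qquad m=8\kappa+1.
\end{equation}
The main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:mixing} holds, and let $\pi$ be the ID policy with reassignment.
For every $N$ and every initial state $\bm S_0$,
\[
    R^*(N,\bm S_0)-R(\pi,\bm S_0)\le\frac{\CID}{\sqrt N},
    \qquad\text{where}\quad\CID=4\rmax\,\kappa\sqrt{m+\ln\tau}.
\]
\end{theorem}

\begin{remark}[Comparison of constants]
We have $\CID=O\big(\rmax K^{3/2}\beta^3\sqrt{1+\ln\tau}\big)$.
For $\cmax\ge\amin$, this implies the estimate $\CID=O\big(K^5\max\{\rmax,\cmax\}^7\tau^4/\amin^6\big)$ of \citep{ZHW25}.
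For $\cmax<\amin$, no arm is ever blocked and the gap is zero.
If $\tau$ grows with $N$, our bound vanishes as long as $\ln\tau=o(N)$, whereas the earlier bound needs $\tau=o(N^{1/8})$.
\end{remark}

The next two statements are proved in Appendix~\ref{app:props}.
Neither is used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Finite-time bound]\label{prop:finite}
In the setting of Theorem~\ref{thm:main}, for every $T\ge1$,
\[
    R^*(N,\bm S_0)-\frac1T\sum_{t=0}^{T-1}R_t(\pi,\bm S_0)\le\frac{\CID}{\sqrt N}+\frac{\Cfin}{T},
    \qquad\text{where}\quad\Cfin=4\rmax(8m+1)\tau.
\]
\end{proposition}

\begin{proposition}[Sharpness in the mixing time]\label{prop:sharp}
Let $\Phi$ be the standard normal distribution function.
For each integer $\tau\ge5$, there are instances with $K=\rmax=\cmax=1$ and $\alpha_1=1/3$, together with initial states and optimal LP solutions satisfying Assumption~\ref{ass:mixing}, for which the ID policy has
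\[
    \liminf_{N\to\infty}\sqrt N\,\big(R^*(N,\bm S_0)-R(\pi,\bm S_0)\big)\ge\frac{\sqrt2}{6}\,\Phi^{-1}\Big(1-\frac2\tau\Big).
\]
The right-hand side is asymptotic to $\frac13\sqrt{\ln\tau}$ as $\tau\to\infty$.
\end{proposition}

\subsection*{Technical overview}

\paragraph{Coupling with virtual arms.}
We give each arm a virtual copy that follows $\pibs_i$ in stationarity and ignores the budgets.
The virtual arms earn exactly $\rrel$ per arm in expectation, so it is enough to show that only $O(\sqrt N)$ real arms differ from their copies on average.
Time is cut into epochs of length $\tau$.
Let $q_j(i)$ be the probability that arm $i$ differs from its copy when epoch $j$ begins, and let $p_j(i)$ be the probability that it is blocked during that epoch.
Mixing repairs a disagreement with probability at least $1-1/e$, and only blocking can interfere.
Hence $q_{j+1}(i)\le q_j(i)/e+p_j(i)$.

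\paragraph{Key challenge: closing the loop.}
Let $u=N-i$ be the number of arms behind arm $i$.
After the reassignment, the first $i$ virtual arms leave an expected slack of order $u$ in every budget.
To block arm $i$, this slack must be used up by a fluctuation of the virtual costs, or by order $u$ disagreeing arms in $[i]$.
The first is unlikely when $u\gg\sqrt N$.
By Markov's inequality, the second has probability at most $(\kappa/u)\sum_{n\in[i]}q_j(n)$.

The constant $\kappa$ is large, so it is not obvious that this feedback dies out.
But if $q_j$ is bounded by a multiple of $u^{-m}$, then summing over $[i]$ multiplies the bound by only about $u/m$.
The feedback gain is then about $\kappa/m$, which we make small by our choice of $m$.
A bound of this shape therefore passes from each epoch to the next, and its scale shrinks geometrically from $N$ to $O(\sqrt N)$.

\appendix

\section{Proving the LP relaxation}\label{app:lp}

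\begin{proof}[Proof of Lemma~\ref{lem:lp}]
For a feasible policy, let $y_i^T(s,a)=\frac1T\sum_{t=0}^{T-1}\Pr(S_{i,t}=s,\,A_{i,t}=a)$.
These distributions satisfy \eqref{eq:lp-budget}, and their objective value is the average reward over the first $T$ steps.
The two sides of \eqref{eq:lp-balance} differ by $\frac1T\lvert\Pr(S_{i,T}=s')-\Pr(S_{i,0}=s')\rvert\le1/T$.
By compactness, $y^T$ converges along a subsequence, and the limit is feasible for \eqref{eq:lp}.
So the $\liminf$ of the average reward is at most $\rrel$.
\end{proof}

\section{A property of the ID reassignment}\label{app:reassign}

We need only one fact about the order of the arms: a prefix leaves slack proportional to the number of arms behind it.
This is a weaker form of \citep[Lemma~2]{ZHW25}, and the counting argument below is theirs.

\begin{lemma}[Slack]\label{lem:slack}
The reassignment can always be carried out.
After it, every arm $i$ with $u=N-i\ge\kappa$ satisfies
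\[
    \alpha_kN-\sum_{n\in[i]}C_{k,n}^*\ge\frac{2\cmax u}{\kappa}\qquad\text{for all }k\in[K].
\]
\end{lemma}

\begin{proof}
For an inactive type $k$, the left-hand side is at least $\amin N/2\ge\cmax u/(2\beta)$, which suffices.

Now let $k$ be active, and let $M$ be the number of arms with $C_{k,n}^*\ge\delta$.
Then
\[
    2\delta N\le\sum_{n\in[N]}C_{k,n}^*\le\min\{\cmax N,\ \delta N+(\cmax-\delta)M\}.
\]
The first bound gives $\cmax\ge2\delta$, so $K\le d\le4K\beta$.
The second gives $M\ge\delta N/(\cmax-\delta)\ge KN/d$.
The procedure picks at most $K$ arms per group, and hence at most $KN/d$ in total.
It therefore never runs out of IDs or of eligible arms, and the values $C_{k,n}^*$ in each group sum to at least $\delta$.

Since $u\ge\kappa\ge4d$, the range $[i+1:N]$ contains at least $u/d-2\ge u/(2d)$ groups.
By \eqref{eq:lp-budget} and $\delta\ge\cmax/(4\beta)$,
\[
    \alpha_kN-\sum_{n\in[i]}C_{k,n}^*\ge\sum_{n=i+1}^NC_{k,n}^*\ge\frac{\delta u}{2d}\ge\frac{\cmax u}{32K\beta^2}=\frac{2\cmax u}{\kappa}.\qedhere
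\]
\end{proof}

\section{Proof of main result (Theorem~\ref{thm:main})}\label{app:main}

We use two classical facts.
\begin{itemize}
    \item \emph{Maximal coupling} \citep[Proposition~4.7]{LP17}.
    For distributions $\nu,\nu'$ on a finite set, there are random variables $X\sim\nu$ and $X'\sim\nu'$ with $\Pr(X\ne X')=\frac12\norm{\nu-\nu'}_1$.
    \item \emph{Hoeffding's inequality} \citep[Theorem~2]{Hoe63}.
    If $Z$ is a sum of at most $N$ independent random variables with values in $[0,\cmax]$, then $\Pr(Z-\EE Z>\cmax x)\le\exp(-2x^2/N)$ for all $x\ge0$.
\end{itemize}

\paragraph{Constructing the coupling.}
An \emph{ideal path} of arm $i$ from state $s$ is the random sequence $(s_0,a_0,\dots,s_{\tau-1},a_{\tau-1},s_\tau)$ obtained by following $\pibs_i$ for $\tau$ steps from $s_0=s$, with no constraints.
A stochastic matrix does not increase $\ell_1$ distances, so $\norm{P_i^t(s,\cdot)-\mu_i^*}_1$ is nonincreasing in $t$.
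Assumption~\ref{ass:mixing} and the triangle inequality then give $\frac12\norm{P_i^\tau(s,\cdot)-P_i^\tau(s',\cdot)}_1\le1/e$ for all $s,s'$.
Hence ideal paths from $s$ and from $s'$ can be coupled so that
\begin{equation}\label{eq:pair}
    \text{they are identical if $s=s'$, and their final states differ with probability at most $1/e$.}
\end{equation}
Indeed, for $s\ne s'$ we draw the final states from a maximal coupling, and then draw each path conditionally on its final state.

\emph{Epoch} $j\ge0$ consists of the times $j\tau,\dots,(j+1)\tau-1$.
We construct the real system together with virtual states $\vS_{i,t}$ and virtual actions $\vA_{i,t}$, starting from independent $\vS_{i,0}\sim\mu_i^*$.
Epoch $j$ is generated as follows.
\begin{enumerate}
    \item Given the past, and independently for each arm $i$, draw ideal paths from $S_{i,j\tau}$ and from $\vS_{i,j\tau}$, coupled as in \eqref{eq:pair}.
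    The first path is the \emph{plan} of arm $i$.
    The virtual arm follows the second.
    \item Run the ID policy, with each arm reading its ideal actions and next states from its plan until it is first blocked in the epoch.
    Starting with the transition at that step, the arm samples its remaining transitions and ideal actions of the epoch afresh, from $\PP_i$ and $\pibs_i$.
\end{enumerate}

\paragraph{Checking the marginals.}
Condition on everything drawn before the epoch.
The real system depends only on the plans, which are independent ideal paths, and on the fresh samples.
Reveal the plans one entry at a time as they are read, without revealing the virtual paths.
By the Markov property, an action read from a plan has conditional law $\pibs_i(\cdot\mid S_{i,t})$.
A next state read from a plan has conditional law $\PP_i(\cdot\mid S_{i,t},\iA_{i,t})$, and it is read only if $A_{i,t}=\iA_{i,t}$.
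So the real system has the law prescribed by the ID policy.

Under the same conditioning, the virtual paths are also independent ideal paths.
So the virtual arms are independent stationary chains, and
\begin{equation}\label{eq:virtual}
    \text{for each $t$, the pairs $(\vS_{i,t},\vA_{i,t})$, $i\in[N]$, are independent with laws $y_i^*$.}
\end{equation}

\paragraph{Bounding the failure probabilities.}
Define
\[
    q_j(i)=\Pr\big(S_{i,j\tau}\ne\vS_{i,j\tau}\big),\qquad
    p_j(i)=\Pr(\text{arm $i$ is blocked at some time in epoch $j$}).
\]
The next two lemmas control these probabilities.
Their proofs are in Appendix~\ref{app:lemmas}.

\begin{lemma}[One-epoch inequalities]\label{lem:recursion}
For every epoch $j$ and every arm $i$ with $u=N-i\ge\kappa$,
\begin{align}
    q_{j+1}(i)&\le\frac1e\,q_j(i)+p_j(i),\label{eq:q}\\
    p_j(i)&\le K\tau\exp\Big(-\frac{2u^2}{\kappa^2N}\Big)+\frac{\kappa}{u}\sum_{n\in[i]}q_j(n).\label{eq:p}
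\end{align}
\end{lemma}

To solve these inequalities, we introduce the scales
\[
    b=\kappa\sqrt{N(m+\ln\tau)},\qquad b_j=b+Ne^{-j/(8m)}.
\]
Note that $b\ge8\kappa=m-1$.
Comparison with an integral therefore shows that, for every integer $u\ge b$,
\begin{equation}\label{eq:tail}
    \sum_{v=u}^\infty v^{-m}\le\Big(1+\frac{u}{m-1}\Big)u^{-m}\le\frac{u}{4\kappa}\,u^{-m}.
\end{equation}

\begin{lemma}[Polynomial decay]\label{lem:decay}
For every epoch $j$ and every arm $i$ with $u=N-i\ge b$,
\[
    q_j(i)\le\Big(\frac{b_j}{u}\Big)^m\qquad\text{and}\qquad p_j(i)\le\frac12\Big(\frac{b_j}{u}\Big)^m.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t$ be a time in epoch $j$.
If arm $i$ starts the epoch in its virtual state and is not blocked during it, then $(S_{i,t},A_{i,t})=(\vS_{i,t},\vA_{i,t})$.
So these two pairs differ with probability at most $q_j(i)+p_j(i)$.

Let $u_0=\lceil b_j\rceil$.
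At most $u_0$ arms have $N-i<u_0$, and Lemma~\ref{lem:decay} applies to all the others.
By \eqref{eq:tail}, the expected number of arms whose two pairs differ at time $t$ is at most
\[
    u_0+\frac32\sum_{v=u_0}^\infty\Big(\frac{b_j}{v}\Big)^m\le\Big(1+\frac{3}{8\kappa}\Big)u_0\le2b_j.
\]
The real and virtual rewards of each such arm differ by at most $2\rmax$.
By \eqref{eq:virtual}, the expected virtual reward per arm is $\rrel$.
Hence
\begin{equation}\label{eq:pointwise}
    \big\lvert\rrel-R_t(\pi,\bm S_0)\big\rvert\le\frac{4\rmax b_j}{N}=\frac{\CID}{\sqrt N}+4\rmax\,e^{-\lfloor t/\tau\rfloor/(8m)}.
\end{equation}
Averaging over $t$ and applying Lemma~\ref{lem:lp} proves the theorem.
\end{proof}

\section{Proofs of Lemma~\ref{lem:recursion} and Lemma~\ref{lem:decay}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:recursion} (One-epoch inequalities)}

\begin{proof}
By \eqref{eq:pair}, the plan and the virtual path of arm $i$ in epoch $j$ end in different states with probability at most $q_j(i)/e$.
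Unless the arm is blocked during the epoch, $S_{i,(j+1)\tau}$ is the final state of its plan.
A union bound gives \eqref{eq:q}.

For \eqref{eq:p}, let $D$ be the number of arms $n\in[i]$ with $S_{n,j\tau}\ne\vS_{n,j\tau}$, and let
\[
    Z_{k,t}=\sum_{n\in[i]}c_{k,n}(\vS_{n,t},\vA_{n,t}).
\]
Then $\EE D=\sum_{n\in[i]}q_j(n)$ and $\EE Z_{k,t}=\sum_{n\in[i]}C_{k,n}^*$.

Suppose that arm $i$ is blocked in epoch $j$.
Let $t$ be the first such time, and let $k$ be a type for which \eqref{eq:blocked} holds.
No arm in $[i]$ was blocked earlier in the epoch, since arm $i$ would have been blocked with it.
So for every $n\in[i]$, the pair $(S_{n,t},\iA_{n,t})$ is read from the plan of arm $n$.
All but $D$ of these plans are identical to the corresponding virtual paths.
Together with Lemma~\ref{lem:slack}, this gives
\[
    Z_{k,t}+\cmax D\ \ge\ \sum_{n\in[i]}c_{k,n}(S_{n,t},\iA_{n,t})\ >\ \alpha_kN\ \ge\ \sum_{n\in[i]}C_{k,n}^*+\frac{2\cmax u}{\kappa}.
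\]
Thus either $D>u/\kappa$, or one of the $K\tau$ variables $Z_{k,t}$ of the epoch exceeds its mean by more than $\cmax u/\kappa$.
The first event has probability at most $(\kappa/u)\,\EE D$ by Markov's inequality.
For each fixed $(k,t)$, the second has probability at most $\exp(-2u^2/(\kappa^2N))$ by \eqref{eq:virtual} and Hoeffding's inequality.
A union bound gives \eqref{eq:p}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decay} (Polynomial decay)}

\begin{proof}
We first bound the exponential term in \eqref{eq:p}.
Let $x=u/b\ge1$.
Then $2u^2/(\kappa^2N)=2x^2(m+\ln\tau)\ge\ln\tau+m+mx$.
Since $e^m\ge4K$ and $e^x\ge x$,
\begin{equation}\label{eq:noise}
    K\tau\exp\Big(-\frac{2u^2}{\kappa^2N}\Big)\le Ke^{-m}e^{-mx}\le\frac14\,x^{-m}\le\frac14\Big(\frac{b_j}{u}\Big)^m.
\end{equation}

We now use induction on $j$, for all arms with $N-i\ge b$ at once.
The bound on $q_0$ holds because $b_0\ge N>u$.
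Assume the bound on $q_j$.
Every $n\in[i]$ has $N-n\ge u\ge b$, so \eqref{eq:tail} gives
\[
    \frac\kappa u\sum_{n\in[i]}q_j(n)\le\frac\kappa u\sum_{v=u}^\infty\Big(\frac{b_j}{v}\Big)^m\le\frac14\Big(\frac{b_j}{u}\Big)^m.
\]
Substituting this and \eqref{eq:noise} into \eqref{eq:p} proves the bound on $p_j$.
Finally, $\frac1e+\frac12\le\frac78\le e^{-1/8}$ and $e^{-1/(8m)}b_j\le b_{j+1}$, so \eqref{eq:q} gives
\[
    q_{j+1}(i)\le\Big(\frac1e+\frac12\Big)\Big(\frac{b_j}{u}\Big)^m\le\Big(\frac{b_{j+1}}{u}\Big)^m.\qedhere
\]
\end{proof}

\section{Proofs of Proposition~\ref{prop:finite} and Proposition~\ref{prop:sharp}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Average \eqref{eq:pointwise} over $t=0,\dots,T-1$, apply Lemma~\ref{lem:lp}, and use
\[
    \sum_{t=0}^\infty e^{-\lfloor t/\tau\rfloor/(8m)}=\frac{\tau}{1-e^{-1/(8m)}}\le(8m+1)\tau.\qedhere
\]
\end{proof}

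\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take identical arms with $\sspa=\{\mathrm{up},\mathrm{down}\}$ and $\aspa=\{0,1,2\}$, all initially up.
Action $2$ costs $1$, and the other actions are free.
The reward is $1$ for the pair $(\mathrm{up},2)$ and $0$ otherwise.
An arm that is up goes down if and only if it takes action $0$.
An arm that is down comes up with probability $\varepsilon=2/\tau$ under every action.

The reward never exceeds the cost, so $y_i^*(\mathrm{up},2)=1/3$ and $y_i^*(\mathrm{up},1)=2/3$ define an optimal solution of \eqref{eq:lp}.
Assumption~\ref{ass:mixing} holds because the up state is absorbing under $\pibs_i$ and $2(1-\varepsilon)^\tau\le2e^{-2}\le1/e$.
Giving action $2$ to $\lfloor N/3\rfloor$ arms and action $1$ to the rest shows that $R^*(N,\bm S_0)\ge1/3-1/N$.

In both states, $\pibs_i$ chooses action $2$ with probability $1/3$.
So at each step, whatever the current states and the past, arm $i$ is blocked with probability
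\[
    \theta_i=\Pr\big(\mathrm{Binomial}(i,1/3)>N/3\big).
\]
Its state is therefore a two-state Markov chain, which is up for a long-run fraction $\varepsilon/(\varepsilon+\theta_i)$ of the time.
Its average reward is at most one third of this fraction.
In particular, the average reward is at most $1/3$ for every arm, and at most $1/6$ if $\theta_i\ge\varepsilon$.

Fix $x$ with $0<x<\sqrt2\,\Phi^{-1}(1-\varepsilon)$.
For $i=\lceil N-x\sqrt N\rceil$, the central limit theorem gives $\theta_i\to1-\Phi(x/\sqrt2)>\varepsilon$ as $N\to\infty$.
Since $\theta_i$ is nondecreasing in $i$, at least $x\sqrt N$ arms have $\theta_i\ge\varepsilon$ once $N$ is large.
The optimality gap is then at least $x/(6\sqrt N)-1/N$.
Letting $x$ increase to $\sqrt2\,\Phi^{-1}(1-\varepsilon)$ proves the bound.
The last claim follows from $\Phi^{-1}(1-\varepsilon)\sim\sqrt{2\ln(1/\varepsilon)}$ as $\varepsilon\to0$.
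\end{proof}

\end{document}
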